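# A path following algorithm for symmetric cone programming that beats the square root bound when few optimal eigenvalues are small

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic infeasible path following algorithm for linear optimization over a symmetric cone of rank $r$. Assume that the problem has a primal-dual optimal pair with zero gap, and that it is scaled so that $\|x^*\|_F^2+\|s^*\|_F^2\le r$. Let $k(\omega)$ be the number of eigenvalues of $x^*+s^*$ below $\omega$. The algorithm reaches accuracy $\epsilon$ in $O\big((\sqrt{k(\omega)}+(r/\omega^2)^{1/3})\log(2r/\epsilon)\big)$ Newton steps, simultaneously for all $\omega\in(0,1]$ and for every constraint matrix. The factor in front of the logarithm is always $O(\sqrt r)$ for the best $\omega$. It is $O(r^{1/3})$ if all but $O(r^{2/3})$ of these eigenvalues exceed a fixed positive constant. We also consider Gaussian perturbations of size $\sigma\le 1$ of the offsets of the primal and dual affine spaces, with the constraint matrix left arbitrary. On the event that the scaling assumption holds, the expected factor is $O(r^{3/7}\sigma^{-2/7})$ for linear programming and $O(r^{5/11}\sigma^{-2/11})$ for semidefinite programming.

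**Keywords** Symmetric cone · Euclidean Jordan algebra · Path following method · Strict complementarity · Polynomial complexity · Smoothed analysis

**Mathematics Subject Classification** 90C05 · 90C22 · 90C25 · 90C51

## 1 Introduction

Symmetric cone programming (SCP) contains linear programming (LP), second order cone programming and semidefinite programming (SDP). The iteration counts of its interior point methods (IPMs) are measured by the rank $r$ of the underlying Jordan algebra. Short step methods need $O(\sqrt r\log\epsilon^{-1})$ iterations (Nesterov and Nemirovskii 1994; Nesterov and Todd 1997; Schmieta and Alizadeh 2003).

For wide neighborhoods and infeasible starts the first bounds were weaker. With the Nesterov–Todd direction, Rangarajan (2006) obtained $O(r^2\log\epsilon^{-1})$. Zhang and Zhang (2011) added a second order corrector and lowered the exponent to $3/2$, and to $3/4$ from a feasible start. Later wide neighborhood methods reached $1/2$, see for instance Asadi et al. (2019). So does the recent smoothing Newton method of Dai et al. (2026). No self-concordant barrier for the cone has parameter less than $r$ (Güler and Tunçel 1998), so the usual analysis stops at this exponent.

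Smaller bounds are known in particular situations. With $m$ equality constraints, $\sqrt r$ can be replaced by $\sqrt m$ up to logarithms, both for LP (Lee and Sidford 2014) and for SDP (Song and Zhang 2026). This gives no gain when $m\ge r$, as in most applications of SDP. The exponent $3/7$ is attained for unit capacity flows (Mądry 2013), and $1/3$ for certain problems with M-matrices (Vladu 2025). Work that began with Christiano et al. (2011) solves $\ell_\infty$ regression to relative error $\epsilon$ with about $r^{1/3}\epsilon^{-2/3}$ linear systems (Ene and Vladu 2019; Carmon et al. 2020). The probabilistic bounds of Anstreicher et al. (1999) and the smoothed bounds of Dunagan et al. (2011) retain the factor $\sqrt r$.

In this paper we show that the square root need only be paid for the eigenvalues at which strict complementarity nearly fails. Like Zhang and Zhang (2011), we assume a known bound on the size of an optimal pair. We scale it so that $\|x^*\|_F^2+\|s^*\|_F^2\le r$. If $k(\omega)$ eigenvalues of $x^*+s^*$ lie below $\omega$, our algorithm needs

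$$O\Big(\min_{0<\omega\le1}\Big\{\sqrt{k(\omega)}+(r/\omega^2)^{1/3}\Big\}\log\frac{2r}{\epsilon}\Big) \tag{1}$$

Newton steps. A step consists of $O(1)$ spectral decompositions and one positive definite system of order $m$, as in an IPM. The algorithm is not told the function $k$. It needs no feasible starting point, no uniqueness of solutions and no condition number of the constraint matrix. The smallest component of $x^*+s^*$ is a classical condition measure for LP (Ye 1992), where it enters through a logarithm. In (1) the small eigenvalues determine the power of $r$.

In particular, nuclear norm minimization with a rank $k$ solution and a dual certificate of constant margin takes $O((\sqrt k+r^{1/3})\log(2r/\epsilon))$ steps, for any measurement map. For LP and SDP we deduce smoothed exponents $3/7$ and $5/11$ at a constant noise level. Here only the right-hand side and the cost are perturbed, and the bound holds on the event that the scaling assumption is met.

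The algorithm combines several known devices:

- the proximal method of multipliers (Rockafellar 1976; see Pougkakiotis and Gondzio 2022 for its use in IPMs);
- the anchoring of Halpern (1967) and the inexact update of Solodov and Svaiter (1999);
- a shifted barrier (Polyak 1992), which we truncate.

Truncation removes the large eigenvalues from the barrier parameter. The proximal terms make the path move with almost constant velocity. The main point of the analysis is that the Newton work can be charged to the energy dissipated along this path.

Section 2 collects the algebraic tools. The algorithm is stated in Sect. 3 and analysed in Sect. 4. Section 5 concludes.

## 2 Euclidean Jordan algebras

We refer to Faraut and Korányi (1994) for the following facts. Let $(V,\circ)$ be a Euclidean Jordan algebra with identity $e$, rank $r$, dimension $n$ and cone of squares $K$. We use $\langle x,s\rangle=tr(x\circ s)$ and write $\|\cdot\|=\|\cdot\|_F$ for the induced norm on $V$ and on $V\times V$. The cone $K$ is self-dual, and $x\preceq s$ means $s-x\in K$.

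Each $x$ has a spectral decomposition $x=\sum_i\lambda_ic_i$ in a Jordan frame, and we set $f(x)=\sum_if(\lambda_i)c_i$. Two orthogonal elements of $K$ share a Jordan frame. The quadratic representation $Q_x$ is self-adjoint, depends quadratically on $x$, maps $K$ into $K$, and satisfies $Q_xe=x^2$. We write $t_+=\max(t,0)$ and $t_-=(-t)_+$.

**Lemma 1** *Let $x=\sum_i\alpha_ic_i$ and $s=\sum_j\beta_jc'_j$ be spectral decompositions.*

*(1) The matrix $(\langle c_i,c'_j\rangle)$ is doubly stochastic, and $\langle f(x),g(s)\rangle=\sum_{i,j}\langle c_i,c'_j\rangle f(\alpha_i)g(\beta_j)$.*

*(2) If $f:\mathbb R\to\mathbb R$ is convex and differentiable, then $tr f(\cdot)$ is convex on $V$.*

*(3) If $0\preceq x,s\preceq e$ and $p$ is an idempotent, then $\langle x,s\rangle\le2\langle p,s\rangle+2\langle e-p,x\rangle$.*

*Proof* The elements of a frame lie in $K$, have trace one and sum to $e$. This gives (1). Averaging the tangent inequality for $f$ with these weights gives $tr f(x)\ge tr f(s)+\langle f'(s),x-s\rangle$, and (2) follows.

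For (3), the parallelogram law gives $2Q_p+2Q_{e-p}=I+Q_{2p-e}$. Hence $x\preceq2Q_px+2Q_{e-p}x\preceq2p+2Q_{e-p}x$. Finally, $\langle Q_{e-p}x,s\rangle\le\langle Q_{e-p}x,e\rangle=\langle e-p,x\rangle$. □

The function $-\log\det$ is standard self-concordant on $\operatorname{int}K$ (Faybusovich 1997). This property is preserved by adding convex quadratics, by affine substitutions and by conjugation. Suppose that $H$ is standard self-concordant on all of $V$, with positive definite Hessian, and let $t=\langle d,\nabla^2H(X)d\rangle^{1/2}$. Then

$$t-\log(1+t)\le H(X+d)-H(X)-\langle\nabla H(X),d\rangle\le-t-\log(1-t), \tag{2}$$

where the upper bound requires $t<1$. See Nesterov (2018, Sect. 5.1).

## 3 Algorithm

### 3.1 Problem background

Let $A:V\to\mathbb R^m$ be linear and onto, and put

$$\mathcal P=\{x\in V:Ax=b\},\qquad\mathcal D=\{c-A^Ty:y\in\mathbb R^m\}.$$

We consider

$$(P)\ \ \min\{\langle c,x\rangle:x\in\mathcal P\cap K\},\qquad(D)\ \ \max\{b^Ty:s=c-A^Ty\in K\}.$$

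An *optimal pair* consists of $x^*\in\mathcal P\cap K$ and $s^*\in\mathcal D\cap K$ with $\langle x^*,s^*\rangle=0$. Our standing assumption is that some optimal pair satisfies

$$\|x^*\|^2+\|s^*\|^2\le r. \tag{3}$$

For instance, if $\rho$ bounds the eigenvalues of $x^*$ and $s^*$, as in Remark 2 of Zhang and Zhang (2011), then (3) holds after $b$ and $c$ are divided by $\rho$. We fix any pair satisfying (3) and define

$$k(\omega)=\#\{i:\lambda_i(x^*+s^*)<\omega\}.$$

A pair $(x,s)\in K\times K$ is an *$\epsilon$-solution* if $\operatorname{dist}(x,\mathcal P)$, $\operatorname{dist}(s,\mathcal D)$ and $\langle x,s\rangle$ are all at most $\epsilon$.

In place of the centrality equation $x\circ s=\mu e$ we use

$$x\circ s=\mu\,(e-x-s)_+,\qquad0<\mu\le1.$$

It asks for exact complementarity wherever $x+s$ is large. To measure its violation, let

$$f_\mu(t)=\int_t^\infty\frac{(1-t')_+}{t'+\mu}\,dt',\qquad F_\mu(x,s)=\frac{\langle x,s\rangle}{\mu}+tr f_\mu(x)+tr f_\mu(s)-rf_\mu(0)$$

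for $t\ge0$ and $x,s\in K$. Write $\mathsf f_\mu(\alpha,\beta)$ for $F_\mu$ in the case $V=\mathbb R$. By Lemma 1(1),

$$F_\mu(x,s)=\sum_{i,j}\langle c_i,c'_j\rangle\,\mathsf f_\mu(\alpha_i,\beta_j). \tag{4}$$

For $t\le1$ we have $f_\mu(t)=(1+\mu)\log\frac{1+\mu}{t+\mu}+t-1$. Put $\bar\alpha=\min(\alpha,1)$, $\bar\beta=\min(\beta,1)$ and $\eta(t)=t-1-\log t$. Substitution gives

$$\mathsf f_\mu(\alpha,\beta)=(1+\mu)\,\eta(\pi_\mu)+\frac{\alpha\beta-\bar\alpha\bar\beta}{\mu},\qquad\pi_\mu=\frac{\bar\alpha\bar\beta/\mu+\bar\alpha+\bar\beta+\mu}{1+\mu}. \tag{5}$$

So $F_\mu\ge0$, and $\mathsf f_\mu$ vanishes on the curve $\alpha\beta=\mu(1-\alpha-\beta)_+$, $\alpha,\beta\ge0$. This curve is connected and contains an unbounded part of each axis. Applying it eigenvalue by eigenvalue, we see that

$$\text{for all }t>0\text{ and }a\in V\text{ there are }x,s\in K\text{ with }tx-s=a\text{ and }F_\mu(x,s)=0. \tag{6}$$

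A *state* is a quadruple $(X,x,S,s)\in V\times K\times V\times K$. It is *admissible* if $X\in\mathcal P$ and $S\in\mathcal D$. With a state and a value of $\mu$ we associate

$$z=\Big(\frac{x+X}{2},\frac{s+S}{2}\Big),\qquad u=\Big(\frac{s-S}{2\mu},\frac{x-X}{2\mu}\Big).$$

Then $2\mu\langle z,u\rangle=\langle x,s\rangle-\langle X,S\rangle$. The same identity holds for differences of states. Since $\mathcal P$ and $\mathcal D$ have orthogonal directions, any two admissible states satisfy

$$2\langle z-z',\mu u-\mu'u'\rangle=\langle x-x',s-s'\rangle. \tag{7}$$

Given an *anchor* $w=(w^1,w^2)\in V\times V$, our proximity measure is

$$G_\mu(X,x,S,s;w)=F_\mu(x,s)+\|z-w-u\|^2\ \ge0 .$$

Expanding the square shows that

$$G_\mu=\Theta(X,x;w^1,w^2)+\Theta(S,s;w^2,w^1)+\langle X,S\rangle/\mu, \tag{8}$$

where

$$\Theta(X,x;w^1,w^2)=tr f_\mu(x)-\frac r2f_\mu(0)+\Big\|\frac{x+X}{2}-w^1\Big\|^2+\Big\|\frac{x-X}{2\mu}\Big\|^2+\frac{\langle w^2,x-X\rangle}{\mu}.$$

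Note that $\Theta$ is affine in its last argument.

**Proposition 1** *(1) For every $\mu$, $w$ and $X\in V$ there are $x,S,s$ with $G_\mu=0$. Likewise, for every $S\in V$ there are $X,x,s$ with $G_\mu=0$.*

*(2) For $\mu=1$ and any $w$, an admissible state with $G_1=0$ is obtained from one linear system and one spectral decomposition.*

*Proof* Eliminating $S$ from $z=w+u$ leaves an equation that prescribes $\frac{1+\mu^2}{2\mu}x-s$. So (1) follows from (6) and symmetry.

For $\mu=1$, the equation $z=w+u$ reads $X+S=w^1+w^2$ and $x-s=w^1-w^2$. The first part determines $X\in\mathcal P$ and $S\in\mathcal D$ through a system with matrix $AA^T$. The second is solved by (6). □

We next describe the Newton system. Put

$$\tau=\frac{2\mu^2}{1+\mu^2},\qquad v=(1-\tau)X+\tau\Big(w^1-\frac{w^2}{\mu}\Big),\qquad\varphi(t)=\min_{\alpha\ge0}\Big\{f_\mu(\alpha)+\frac{(\alpha-t)^2}{2\tau}\Big\}.$$

Completing the square in $x$ and using Lemma 1(1), we get

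$$\Phi(X):=\min_{x\in K}\Theta(X,x;w^1,w^2)=tr\,\varphi(v)+(1-\tau/2)\|X\|^2+\text{an affine function of }X. \tag{9}$$

The minimizer $x$ has the Jordan frame of $v$, and its eigenvalues come from scalar quadratic equations.

The function $\Phi$ is only once differentiable, so we take second derivatives from

$$H(X)=tr\,h(v)+\frac12\|X\|^2,\qquad h(t)=\max_{\alpha>0}\Big\{\log\alpha-\alpha t-\frac{\mu^2\alpha^2}{2}\Big\}.$$

Here $tr\,h(v)$ is the conjugate of $-\log\det+\frac{\mu^2}{2}\|\cdot\|^2$ evaluated at $-v$. Hence $H$ is standard self-concordant on $V$, and

$$\nabla^2H(X)=I+(1-\tau)^2(\mu^2I+Q_p)^{-1},\qquad p=\tfrac12\big(v+(v^2+4\mu^2e)^{1/2}\big).$$

A *Newton step* at $X\in\mathcal P$ solves the following system for $(\Delta X,y,S)$:

$$\begin{cases}A\Delta X=0\\A^Ty+S=c\\\nabla^2H(X)\Delta X+S/\mu=-\nabla\Phi(X).\end{cases} \tag{10}$$

It reduces to a positive definite system with matrix $A\,\nabla^2H(X)^{-1}A^T$.

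### 3.2 Algorithm

A *primal pass* takes $\mu$, $w$ and $X\in\mathcal P$. It solves (10) and computes $\delta=\langle\Delta X,\nabla^2H(X)\Delta X\rangle^{1/2}$. If $\delta>1/36$, it replaces $X$ by $X+\Delta X/(11+\delta)$ and repeats. Otherwise it returns the admissible state $(X,x,S,s)$, where $S$ comes from (10) and $x,s\in K$ minimize the two terms $\Theta$ in (8).

A *dual pass* is the same procedure with $(X,x,\mathcal P,w^1)$ and $(S,s,\mathcal D,w^2)$ interchanged. It starts from $S\in\mathcal D$, and its linear constraints are $\Delta S\in\operatorname{range}A^T$ and $AX=b$.

**Step 1:** Given $\omega,\epsilon\in(0,1]$, multiply $b$ and $c$ by $16/\omega$. Set

$$q=\tfrac12(\omega^2/r)^{1/3},\qquad N_0=1+\lceil4q^{-1}\log(20r/\omega)\rceil,\qquad w_0=0.$$

**Step 2:** For $j=0,\dots,N_0$, put $\mu_j=1$ and compute the state $(X_j,x_j,S_j,s_j)$ of Proposition 1(2) for the anchor $w_j$. With $z_j,u_j$ its associated vectors, set

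$$w_{j+1}=(1-q)(w_j+u_j). \tag{11}$$

Then continue with $j=N_0$.

**Step 3:** If $\mu_j\le\epsilon/(5r)$, return $\frac{\omega}{16}(x_j,s_j)$. Otherwise set $\mu_{j+1}=\mu_j/(1+q/2)$.

**Step 4:** Run a primal pass from $X_j$ with parameter $\mu_{j+1}$ and anchor $(w_j^1,w_{j+1}^2)$. Let $S'$ be the element of $\mathcal D$ that it returns.

**Step 5:** Run a dual pass from $S'$ with parameter $\mu_{j+1}$ and anchor $w_{j+1}$. Call its output $(X_{j+1},x_{j+1},S_{j+1},s_{j+1})$.

**Step 6:** Increase $j$ by one, define $w_{j+1}$ by (11), and go to Step 3.

*Remark 1* Step 2 is an anchored form of the splitting method of Lions and Mercier (1979). We count each of its iterations as a Newton step. All arithmetic, including spectral decomposition, is taken to be exact, as is usual for SCP.

*Remark 2* Steps 4 and 5 move the two halves of the anchor separately. When $w^2$ moves, the large eigenvalues of $s$ may travel far, but $X$ remains a good starting point. When $w^1$ moves, the same is true of $S$. Lemma 7 makes this precise.

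## 4 Analysis

All implied constants are absolute. In Lemmas 2–7 the problem is scaled as in Step 1. Thus $z^*=(x^*,s^*)$ satisfies $\|z^*\|^2\le256r/\omega^2$, and $k=k(\omega)$ eigenvalues of $x^*+s^*$ are less than $16$.

**Lemma 2** *Let $x,s\in K$, $0<\mu\le1$ and $\gamma=\langle x,s\rangle/\mu$. Then:*

*(1) $\gamma\le2F_\mu(x,s)+4r$.*

*(2) $\langle x-x^*,s-s^*\rangle/\mu\le-\gamma+4F_\mu(x,s)+16k$.*

*(3) $F_{\mu/\theta}(x,s)=O\big(F_\mu(x,s)+(\theta-1)^2\gamma\big)$ for $1\le\theta\le2$.*

*Proof* Let $g(t)=\min(t/\mu,1)$. We claim that

$$\alpha\beta/\mu\le2\mathsf f_\mu(\alpha,\beta)+4g(\alpha)g(\beta)\qquad(\alpha,\beta\ge0).$$

By (5) we may assume $\alpha,\beta\le1$. If $\alpha\le\mu$, then $\alpha\beta/\mu=g(\alpha)\beta\le g(\alpha)g(\beta)$. The case $\beta\le\mu$ is symmetric. If both exceed $\mu$, the inequality $t\le2\eta(t)+2$ gives $\alpha\beta/\mu\le(1+\mu)\pi_\mu\le2\mathsf f_\mu+4$. This proves the claim. By (4),

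$$\gamma\le2F_\mu(x,s)+4\langle g(x),g(s)\rangle,$$

which implies (1).

In a common frame of $x^*$ and $s^*$, write $e=p_0+p_1+p_2$ with orthogonal idempotents such that $x^*\succeq16p_1$, $s^*\succeq16p_2$ and $tr\,p_0=k$. Lemma 1(3) gives

$$\langle g(x),g(s)\rangle\le2\langle p_1,g(s)\rangle+2\langle p_2+p_0,g(x)\rangle\le\frac{\langle x^*,s\rangle+\langle x,s^*\rangle}{8\mu}+2k.$$

Therefore $(\langle x^*,s\rangle+\langle x,s^*\rangle)/\mu\ge2\gamma-4F_\mu(x,s)-16k$. This is (2).

By (4) and (5), it suffices to prove (3) for scalars $\alpha,\beta\le1$. Let $\mu'=\mu/\theta$. Then $\pi_{\mu'}/\pi_\mu\in[1/2,4]$, and so $\eta(\pi_{\mu'})=O(\eta(\pi_\mu))$ whenever $\pi_\mu\notin[1/2,2]$.

If $\pi_\mu\in[1/2,2]$, then $\alpha\beta/\mu\le4$. Moreover $\pi_\mu$ and $\pi_{\mu'}$ lie in $[1/4,8]$, where $\eta(t)$ is within constant factors of $(t-1)^2$. The result now follows from the identity

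$$(1+\mu')(\pi_{\mu'}-1)=(1+\mu)(\pi_\mu-1)+(\theta-1)\alpha\beta/\mu.\qquad\square$$

**Lemma 3** *Every pass terminates and returns a state with $G_\mu\le1$. Let $\Gamma$ be the amount by which $\Phi(X)+\langle s^*,X\rangle/\mu$, at the start of a primal pass, exceeds its infimum over $\mathcal P$. Then the pass takes $O(1+\Gamma)$ Newton steps. The symmetric statement holds for a dual pass.*

*Proof* We first compare $\varphi$ with $h$. Let $\hat t=\max(t,\mu)$. We have $h''(t)=(\mu^2+p^2)^{-1}$, where $p=\frac12(t+\sqrt{t^2+4\mu^2})\in[t_+,t_++\mu]$. Hence $\frac15\hat t^{-2}\le h''(t)\le\hat t^{-2}$.

The function $\varphi$ is $C^1$ and piecewise $C^2$, with

$$\varphi''(t)=\begin{cases}1/\tau,&t<-\tau/\mu,\\\big(\tau+(\alpha+\mu)^2/(1+\mu)\big)^{-1},&-\tau/\mu<t<1,\\0,&t>1.\end{cases}$$

Here $\alpha$ is the minimizer in the definition of $\varphi(t)$, and $\mu^2\le\tau\le2\mu^2$. In the middle range $t_+\le\alpha\le t+2\mu$, so $\hat t\le\alpha+\mu\le4\hat t$. In all three ranges, $1+\varphi''$ therefore lies between $\frac1{18}(1+\hat t^{-2})$ and $2(1+\hat t^{-2})$. It follows that

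$$\tfrac1{18}(1+h'')\le1+\varphi''\le10(1+h'').$$

Put $a=\frac12(1-(1-\tau)^2)\ge0$. Up to affine functions of $X$,

$$H=tr\big(h(v)+\tfrac12v^2\big)+a\|X\|^2,\qquad\Phi=tr\big(\varphi(v)+\tfrac12v^2\big)+a\|X\|^2+\tfrac{1-\tau}{2}\|X\|^2.$$

By Lemma 1(2), both $\Phi-H/18$ and $11H-\Phi$ are convex. In the language of Lu et al. (2018), $\Phi$ is smooth and strongly convex relative to $H$.

The derivative of $\Phi+\langle s^*,\cdot\rangle/\mu$ along $\Delta X$ is $-\delta^2$. By (2), a step lowers this function by at least $\delta-11\log(1+\delta/11)$. For $\delta>1/36$ this exceeds a positive constant. Since $\Phi$ is strongly convex, $\Gamma$ is finite, and the step count follows.

At termination, let $X'\in V$ be arbitrary and let $t$ be the norm of $X'-X$ defined by $\nabla^2H(X)$. By (10) and (2),

$$\Phi(X')-\Phi(X)+\frac{\langle S,X'-X\rangle}{\mu}\ge-\frac t{36}+\frac{t-\log(1+t)}{18}\ge-1.$$

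By (8), the returned value of $G_\mu$ exceeds the infimum of $G_\mu$ over all states with the same $S$ by at most one. That infimum is zero by Proposition 1(1). □

We will bound $\Gamma$ by weak duality. Fix $X\in\mathcal P$ and $x\in K$. By (8), the nonnegative function $G_\mu$ differs from $\Theta(S,s;w^2,w^1)+\langle x^*,S\rangle/\mu$ by a constant on $\mathcal D\times K$. Every admissible state therefore satisfies

$$\Theta(S,s;w^2,w^1)+\frac{\langle x^*,S\rangle}{\mu}-\inf_{\tilde S\in\mathcal D,\ \tilde s\in K}\Big\{\Theta(\tilde S,\tilde s;w^2,w^1)+\frac{\langle x^*,\tilde S\rangle}{\mu}\Big\}\le G_\mu(X,x,S,s;w), \tag{12}$$

and the same holds with primal and dual interchanged.

Let $N$ be the final value of $j$. We use the notation

$$\zeta_j=w_j+u_j,\quad\zeta_{-1}=0,\quad d_j=\zeta_j-\zeta_{j-1},\quad\rho_j=z_j-\zeta_j,\quad\gamma_j=\langle x_j,s_j\rangle/\mu_j,$$

$$D^2=256r/\omega^2+(16k+5)/q,\qquad B=1+q^2k.$$

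By (11), $w_j=(1-q)\zeta_{j-1}$ and $u_j=d_j+q\zeta_{j-1}$. Proposition 1 and Lemma 3 give

$$F_{\mu_j}(x_j,s_j)\le1,\qquad\|\rho_j\|\le1. \tag{13}$$

The choice of $q$ gives $q^3D^2=O(B)$. Since $k\le r$, it also gives $D\le20r/\omega$.

**Lemma 4** *For $0\le j\le N$,*

$$\|\zeta_j-z^*\|^2+\gamma_j\le(1-q)\|\zeta_{j-1}-z^*\|^2+qD^2. \tag{14}$$

*Consequently $\|\zeta_j\|\le2D$ and $\|u_j\|\le2D$.*

*Proof* Apply (7) to the $j$-th state and to $(x^*,x^*,s^*,s^*)$. Lemma 2(2) and (13) give $2\langle z_j-z^*,u_j\rangle\le-\gamma_j+4+16k$. On the other hand,

$$2\langle z_j-z^*,u_j\rangle=\|\zeta_j-z^*\|^2-\|w_j-z^*\|^2+\|u_j\|^2+2\langle\rho_j,u_j\rangle,$$

and the last two terms add up to at least $-1$. By convexity,

$$\|w_j-z^*\|^2\le(1-q)\|\zeta_{j-1}-z^*\|^2+q\|z^*\|^2.$$

This proves (14). By induction, $\zeta_j$ and $w_j$ stay within distance $D$ of $z^*$, which gives the last assertion. □

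For $0\le j<N$ put $\theta_j=\mu_j/\mu_{j+1}\in[1,1+q/2]$ and

$$\Delta_j=u_{j+1}-\theta_ju_j,\qquad M_j=F_{\mu_{j+1}}(x_j,s_{j+1})+F_{\mu_{j+1}}(x_{j+1},s_j),$$

$$T_j=B+q^2\gamma_j+q\|d_j\|^2+\|\Delta_j\|^2+M_j.$$

The next lemma shows that $T_j$ is $O(B)$ on average. The two lemmas after it show that these quantities pay for Steps 4 and 5.

**Lemma 5** $\sum_{j=N_0-1}^{N-1}T_j=O(NB)$.

*Proof* Write $F=F_{\mu_{j+1}}$. For $i\le j$, identity (7) and the definition of $F$ give

$$\begin{aligned}&2\Big\langle z_{j+1}-z_i,\ u_{j+1}-\frac{\mu_i}{\mu_{j+1}}u_i\Big\rangle+F(x_i,s_{j+1})+F(x_{j+1},s_i)\\&\qquad=F(x_{j+1},s_{j+1})+F(x_i,s_i).\end{aligned} \tag{15}$$

For $i\in\{j-1,j\}$, the right side is $O(1+q^2\gamma_i)$ by (13) and Lemma 2(3).

Take $i=j$. Since $z_{j+1}-z_j=d_{j+1}+\rho_{j+1}-\rho_j$, we have

$$2\langle z_{j+1}-z_j,\Delta_j\rangle\ge\|d_{j+1}\|^2-\|d_{j+1}-\Delta_j\|^2+\tfrac12\|\Delta_j\|^2-8.$$

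From $u_j=d_j+q\zeta_{j-1}$ we obtain

$$d_{j+1}-\Delta_j=(\theta_j-q)d_j+(\theta_j-1)q\zeta_{j-1}. \tag{16}$$

The norm of the right side is at most $(1-\frac q2)\|d_j\|+\frac q2\cdot2qD$. By convexity, its square is at most $(1-\frac q2)\|d_j\|^2+2q^3D^2$. Hence, for an absolute constant $C$,

$$\|d_{j+1}\|^2+\tfrac12\|\Delta_j\|^2+M_j\le(1-\tfrac q2)\|d_j\|^2+C(B+q^2\gamma_j).$$

Add $(C+1)q^2$ times (14), and put $E_j=\|d_j\|^2+(C+1)q^2\|\zeta_{j-1}-z^*\|^2$. This yields

$$E_{j+1}+\tfrac12\|\Delta_j\|^2+M_j+q^2\gamma_j\le(1-\tfrac q2)E_j+O(B). \tag{17}$$

We have $E_0=O(D^2)$, and $(1-q/2)^{N_0-1}D^2\le1$ by the choice of $N_0$. So (17) gives $E_{N_0-1}=O(B/q)$. It also gives $T_j\le2(E_j-E_{j+1})+O(B)$. Now sum over $j$ and use $N\ge1/q$. □

**Lemma 6** *For $0\le j<N$, both $\|d_{j+1}-d_j\|^2$ and $\|u_{j+1}-u_j\|^2$ are $O(T_j)$. For $1\le j<N$,*

$$F_{\mu_{j+1}}(x_{j-1},s_{j+1})=O(T_{j-1}+T_j).$$

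*Proof* By (16), $\|d_{j+1}-d_j\|\le\|\Delta_j\|+q\|d_j\|+q^2D$. Also $u_{j+1}-u_j=d_{j+1}-d_j+qd_j$. This proves the first statement.

Put $a=z_{j+1}-z_j$ and $a'=z_j-z_{j-1}$. Then $\|a-a'\|\le\|d_{j+1}-d_j\|+4$. The right side of (15) is nonnegative, so

$$-2\langle a,\Delta_j\rangle\le M_j,\qquad-2\langle a',\Delta_{j-1}\rangle\le M_{j-1}.$$

For $i=j-1$, the inner product in (15) equals

$$\langle a+a',\Delta_j+\theta_j\Delta_{j-1}\rangle=2\langle a,\Delta_j\rangle+2\theta_j\langle a',\Delta_{j-1}\rangle-\langle a-a',\Delta_j-\theta_j\Delta_{j-1}\rangle.$$

This is at least $-O(T_{j-1}+T_j)$, and the second statement follows from (15). □

**Lemma 7** *For $N_0\le j<N$, Steps 4 and 5 take $O(T_{j-1}+T_j)$ Newton steps.*

*Proof* Let $\mu=\mu_{j+1}$. Both passes terminate by Lemma 3, so we may use their output in the estimates.

For Step 4, consider the admissible state $(X_j,x_j,S_{j+1},s_{j+1})$ with parameter $\mu$ and anchor $(w_j^1,w_{j+1}^2)$. Its residual $z-w-u$ has the two components

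$$(u_j-u_{j+1}+\rho_j)^1,\qquad(\Delta_j+\rho_{j+1})^2,$$

where superscripts select components in $V\times V$. Moreover $F_\mu(x_j,s_{j+1})\le M_j$. By Lemma 6, this state has $G_\mu=O(T_j)$. The primal version of (12) gives $\Gamma=O(T_j)$, and Lemma 3 applies.

For Step 5, define for $a\in V$

$$P(S,a)=\min_{s\in K}\Theta(S,s;w_{j+1}^2,a)+\langle x^*,S\rangle/\mu,\qquad P_*(a)=\inf_{S\in\mathcal D}P(S,a),$$

$$U(a)=\Theta(S_{j+1},s_{j+1};w_{j+1}^2,a)+\langle x^*,S_{j+1}\rangle/\mu.$$

Then $P(S,\cdot)$ is concave, $U$ is affine, and $U\ge P_*$. Put $a_0=w_j^1$, $a_1=w_{j+1}^1$ and $a_{-1}=2a_0-a_1$. We must bound $\Gamma=P(S',a_1)-P_*(a_1)$.

Applying (12) to the outputs of the two passes gives

$$P(S',a_0)\le P_*(a_0)+1\le U(a_0)+1,\qquad U(a_1)\le P_*(a_1)+1.$$

By concavity,

$$P(S',a_1)\le2P(S',a_0)-P(S',a_{-1})\le2+U(a_1)+U(a_{-1})-P_*(a_{-1}).$$

Hence $\Gamma\le3+U(a_{-1})-P_*(a_{-1})$. Another use of (12) gives

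$$\Gamma\le3+G_\mu\big(X_{j-1},x_{j-1},S_{j+1},s_{j+1};(a_{-1},w_{j+1}^2)\big).$$

Since $w_{j+1}-2w_j+w_{j-1}=(1-q)(d_j-d_{j-1})$, the residual of this last state has the components

$$\big((1-q)(d_j-d_{j-1})+u_{j-1}-u_{j+1}+\rho_{j-1}\big)^1,\qquad(\Delta_j+\theta_j\Delta_{j-1}+\rho_{j+1})^2.$$

By Lemma 6, their squared norms and $F_\mu(x_{j-1},s_{j+1})$ are all $O(T_{j-1}+T_j)$. Lemma 3 completes the proof. □

We can now prove the main result.

**Theorem 1** *Suppose that some optimal pair satisfies (3), and let $\epsilon\in(0,1]$.*

*(1) For every $\omega\in(0,1]$, the algorithm returns an $\epsilon$-solution after at most*

$$C_0\big(q^{-1}+q\,k(\omega)\big)\log\frac{2r}{\omega\epsilon}$$

*Newton steps, where $q=\frac12(\omega^2/r)^{1/3}$ and $C_0$ is an absolute constant.*

*(2) Run the algorithm for $\omega=1,\frac12,\frac14,\dots$, and abandon each run once it exceeds $2C_0q^{-1}\log\frac{2r}{\omega\epsilon}$ steps. Then an $\epsilon$-solution is found after a total of*

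$$O\Big(\min_{0<\omega\le1}\Big\{\sqrt{k(\omega)}+(r/\omega^2)^{1/3}\Big\}\log\frac{2r}{\epsilon}\Big)$$

*Newton steps.*

*Proof* We have $N=O(q^{-1}\log\frac{2r}{\omega\epsilon})$. By Lemmas 5 and 7, the number of Newton steps is $O(NB)$. This is the bound in (1).

After the scaling is undone, the distances of the output to $\mathcal P$ and $\mathcal D$ are at most

$$\frac{\omega}{16}\cdot2\mu_N\|u_N\|\le\frac{\omega\mu_ND}{4}\le5r\mu_N\le\epsilon.$$

By Lemma 2(1), its complementarity is at most $(\omega/16)^2\mu_N(2+4r)\le\epsilon$. This proves (1).

By (1), a run with $q^2k(\omega)\le1$ is not abandoned. This condition holds once $\omega\le r^{-1/4}$. So only values $\omega\ge\frac12r^{-1/4}$ are tried, and all the logarithms are $O(\log(2r/\epsilon))$.

Fix $\omega'\in(0,1]$. Since $k(\cdot)$ is nondecreasing, the procedure stops at the latest at the first $\omega$ with $\omega\le\omega'$ and $q^{-1}\ge\sqrt{k(\omega')}$. For that value, $q^{-1}=O(\sqrt{k(\omega')}+(r/\omega'^2)^{1/3})$. The values of $q^{-1}$ grow geometrically from run to run, and (2) follows. □

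**Corollary 1** *Assume (3), and put $L=\log(2r/\epsilon)$. The number of Newton steps in Theorem 1(2) is:*

*(1) $O(\sqrt r\,L)$ in all cases;*

*(2) $O((r^{1/3}+\sqrt k)L)$ if all but $k$ eigenvalues of $x^*+s^*$ are at least a fixed constant $\omega_0>0$;*

*(3) $O(r^{(a+2)/(3a+4)}L)$ if $k(\omega)\le C(1+r\omega^a)$ for all $\omega\in(0,1]$, with fixed $a,C>0$.*

*In (2) and (3) the implied constants depend on $\omega_0$ and $C$, respectively.*

*Proof* Take $\omega=r^{-1/4}$, $\omega=\min(\omega_0,1)$ and $\omega=r^{-1/(3a+4)}$, respectively. □

The exponent in (3) is less than $1/2$ for every $a>0$.

*Remark 3* The data $b$ and $c$ may be scaled separately, and $x^*+s^*\succeq s^*$. A spectral gap of $s^*$ alone is therefore enough for Corollary 1(2). An overestimate of $\|x^*\|$ then affects only the logarithm.

For example, minimize the nuclear norm of a matrix $Z$ subject to $\mathcal A(Z)=b$. This is an SDP with $c=I$, and $r$ is the sum of the two dimensions of $Z$. Suppose that a feasible matrix $U_1\Sigma U_2^T$ of rank $k$ has a certificate

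$$Y=U_1U_2^T+W\in\operatorname{range}\mathcal A^T,\qquad U_1^TW=0,\quad WU_2=0,\quad\|W\|_2\le1/2.$$

Certificates of this form are the usual tool for proving exact recovery (Candès and Recht 2009). Then $s^*=\begin{pmatrix}I&-Y\\-Y^T&I\end{pmatrix}$ is optimal. It has $k$ zero eigenvalues, and the others lie in $[1/2,2]$. So $O((r^{1/3}+\sqrt k)L)$ steps suffice, whatever $\mathcal A$ and the condition number of $\Sigma$ may be.

*Remark 4* Let $\|\cdot\|_2$ be the spectral norm on $V$, and suppose that $\|c-A^Ty\|_2\le1$ for some $y$. Apply Theorem 1 in $V\times V$ with $b=0$ and the two slacks $\frac13\big((1+\epsilon/2)e\pm(c-A^Ty)\big)$. Here $x^*=0$ and $k(\epsilon/6)=0$. We obtain $y$ with $\|c-A^Ty\|_2\le1+\epsilon$ in $O(r^{1/3}\epsilon^{-2/3}L)$ steps. This extends the $\ell_\infty$ regression bound of Ene and Vladu (2019) and Carmon et al. (2020) to the spectral norm. A smaller exponent in the second term of (1) would improve their bound as well.

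We finally consider perturbed problems. Let $V$ be $\mathbb R^r$ or the algebra of real symmetric matrices of order $r$. Fix any surjective $A$ and any $\bar x,\bar s\in V$. For $0<\sigma\le1$ let

$$b=A(\bar x+\sigma'\xi_1),\qquad c=\bar s+\sigma'\xi_2,\qquad\sigma'=\sigma\sqrt{r/n}, \tag{18}$$

where $\xi_1,\xi_2$ are independent standard Gaussian elements of $V$. Each perturbation has mean squared norm $\sigma^2r$, so $\sigma$ is its size relative to (3).

Let $\mathcal E$ be the event that some optimal pair satisfies (3). On $\mathcal E$ we define $k(\omega)$ by the optimal pair of least norm. Outside $\mathcal E$ we put $k(\omega)=0$. The next estimate is related to the gap bounds of Spielman and Teng (2003) and Beier and Vöcking (2006).

**Lemma 8** *For LP, $\mathbb E\,k(\omega)=O(r\omega/\sigma)$. For SDP, $\mathbb E\,k(\omega)^2=O(r^2\omega/\sigma)$.*

*Proof* Write $\hat x=\bar x+\sigma'\xi_1$. For $0<\nu<1$, let $X$ minimize

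$$\langle c,X\rangle+\frac\nu2\|X_+\|^2+\frac1{2\nu}\|X_-\|^2$$

over $\mathcal P$. Put $x=X_+$, $s=X_-/\nu$ and $S=s-\nu x$. Then $X=x-\nu s$, and optimality means $S\in\mathcal D$. The objective is strongly convex with Lipschitz gradient, so $X$ and $S$ are Lipschitz functions of $(\hat x,c)$. Let $k_\nu$ be the number of eigenvalues of $x+s$ below $\omega$.

Let $\Pi$ be the orthogonal projection onto $\ker A$. The element $(I-\Pi)\hat x+\Pi c$ has a density. It equals $(I-\Pi)X+\Pi S$, which is a fixed Lipschitz function of $X$. Lipschitz maps of $V$ send null sets to null sets, so $X$ is invertible almost surely.

At such a point take the orthonormal basis of $V$ given by the eigenvectors of $X$. It is indexed by coordinates for LP and by pairs $i\le j$ for SDP. In this basis, the derivative of a spectral map is diagonal and its entries are divided differences. In particular $dS=-J\,dX$ for a positive diagonal $J$. Differentiating the constraints gives

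$$\frac{\partial X}{\partial\hat x}=J^{-1}A^T(AJ^{-1}A^T)^{-1}A,\qquad\frac{\partial S}{\partial c}=I-\Big(\frac{\partial X}{\partial\hat x}\Big)^T.$$

The first matrix is diagonally similar to an orthogonal projection. So both matrices have nonnegative diagonals, and corresponding diagonal entries add up to one.

Let $\phi(t)=\omega\arctan(t/\omega)$. Then $|\phi|\le2\omega$. Its divided differences are positive, and on $[-\omega,\omega]$ they are at least $1/2$. An eigenvalue of $x+s$ below $\omega$ corresponds to eigenvalues of $X$ and $S$ in $(-\omega,\omega)$. Hence

$$\operatorname{div}_{\hat x}\phi(X)+\operatorname{div}_c\phi(S)\ge n_\nu/2,$$

where $n_\nu=k_\nu$ for LP and $n_\nu=k_\nu(k_\nu+1)/2$ for SDP. Gaussian integration by parts now gives

$$\frac{\sigma'}{2}\,\mathbb E\,n_\nu\le\mathbb E\langle\xi_1,\phi(X)\rangle+\mathbb E\langle\xi_2,\phi(S)\rangle\le4\omega\sqrt{nr}.$$

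That is, $\mathbb E\,n_\nu\le8n\omega/\sigma$.

On $\mathcal E$, let $(x^*,s^*)$ be the optimal pair of least norm. It is unique because the optimal pairs form a closed convex set. From $\langle X-x^*,S-s^*\rangle=0$ we get

$$\nu(\|x\|^2+\|s\|^2)+\langle x,s^*\rangle+\langle x^*,s\rangle=\nu(\langle x,x^*\rangle+\langle s,s^*\rangle).$$

Thus $\|(x,s)\|\le\|(x^*,s^*)\|$. As $\nu\to0$, every limit point of $(x,s)$ is an optimal pair, so $(x,s)\to(x^*,s^*)$. Therefore $k(\omega)\le\liminf_{\nu\to0}k_\nu$, and Fatou's lemma finishes the proof. □

**Theorem 2** *In the model (18), let $\mathcal T$ be the number of Newton steps of the procedure in Theorem 1(2) on the event $\mathcal E$, and let $\mathcal T=0$ otherwise. For every surjective $A$ and all $\bar x,\bar s$,*

$$\mathbb E\,\mathcal T=O\Big(r^{3/7}\sigma^{-2/7}\log\frac{2r}{\epsilon}\Big)\ \text{ for LP},\qquad\mathbb E\,\mathcal T=O\Big(r^{5/11}\sigma^{-2/11}\log\frac{2r}{\epsilon}\Big)\ \text{ for SDP}.$$

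*Proof* By Lemma 8 and Jensen's inequality, $\mathbb E\sqrt{k(\omega)}$ is $O(\sqrt r\,(\omega/\sigma)^{1/2})$ for LP and $O(\sqrt r\,(\omega/\sigma)^{1/4})$ for SDP. In the bound of Theorem 1(2), take $\omega=r^{-1/7}\sigma^{3/7}$ and $\omega=r^{-2/11}\sigma^{3/11}$, respectively. □

*Remark 5* Both factors are $o(\sqrt r)$ when $\sigma r^{1/4}\to\infty$. For smaller $\sigma$, Corollary 1(1) still applies. The model differs from that of Dunagan et al. (2011). They also perturb $A$, and their bound has the factor $\sqrt r$ with a logarithmic dependence on $\sigma$.

## 5 Conclusions

For SCP scaled as in (3), the factor $\sqrt r$ of path following can be replaced by $\sqrt{k(\omega)}+(r/\omega^2)^{1/3}$. This holds for every constraint matrix and from an infeasible start, and the dependence on the accuracy stays logarithmic. The exponent is $1/3$ when the optimal pair has a constant spectral gap, and it is below $1/2$ whenever the fraction of eigenvalues below $\omega$ decays like a power of $\omega$.

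We do not improve the exponent $1/2$ over all instances. The bound gives no gain when a constant fraction of the eigenvalues of $x^*+s^*$ lie below $r^{-1/4}$. We also do not know whether $\mathbb E\,k(\omega)=O(r\omega/\sigma)$ holds for SDP. If it does, the exponent $5/11$ in Theorem 2 becomes $3/7$.
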